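# Maximal Monotone Operators and Maximal Monotone Functions without Reflexivity

Claude

*Autonomous unpublished manuscript*

Aoyama, Kimura and Takahashi obtained, in reflexive Banach spaces, a one-to-one correspondence between the maximal monotone operators with a given closed convex domain $C$ and a class of positively homogeneous maximal monotone functions. We prove this correspondence in every Banach space and show that it fails for some $C$ in every incomplete normed space. Without homogeneity the situation depends on $C$. For a closed convex set in a Banach space $E$, the weak\* closures of its bounded parts generate a cone in $E^{**}/E$. Whenever this cone is not a closed linear subspace, we construct a continuous maximal monotone function on $C$ whose operator is empty. The resulting necessary condition for maximality of all the induced operators is not sufficient in general, but it is necessary and sufficient for three classes of domains.

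Keywords: equilibrium problem, maximal monotone operator, maximal monotone function, nonreflexive Banach space

2020 Mathematics Subject Classification: Primary 47H05; Secondary 46B10, 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $f$ be a function of two variables vanishing on the diagonal of $C$. The equilibrium problem asks for a point $x\in C$ with $f(x,y)\ge0$ for all $y\in C$. Its solutions are the zeros of the operator
$$A_fx=\{x^*\in E^*: f(x,y)\ge\langle y-x,x^*\rangle\text{ for all }y\in C\},\qquad x\in C. \tag{1}$$
We call $C$ *admissible* if $A_f$ is maximal monotone for every $f$ that is lower semicontinuous and convex in its second variable and maximal monotone in the sense of Blum and Oettli [4].

Aoyama, Kimura and Takahashi [1, Corollary 3.7] proved that every $C$ is admissible when $E$ is reflexive. From this they derived their main result [1, Theorem 4.7]: in a reflexive space, the maximal monotone operators with domain $C$ correspond bijectively to those members $f$ of a class $\mathcal F$ of positively homogeneous functions for which $D(A_f)=C$. Maximality of $A_f$ was studied further in [10] and [11]. Using [13], Boţ and Grad [6] showed that, in any Banach space, $C$ is admissible if its strong quasi-relative interior is nonempty. On the other hand, the counterexamples to the sum theorem in [16] and [5] show that maximality results can fail outside reflexive spaces.

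The first purpose of this paper is to remove reflexivity from the correspondence. It holds in every Banach space, for every closed convex $C$, and with the whole of $\mathcal F$. We also determine exactly the subsets of a normed space for which it holds. This proof is short and adapts an argument of Rockafellar [15].

The second purpose, which takes most of the work, is to show that admissibility behaves quite differently. We give a necessary condition for it that applies to every closed convex set in every Banach space. To our knowledge, only sufficient conditions have been published. We do not obtain a description of all admissible sets.

In §2 we fix notation and associate with $C$ a convex cone $L(C)\subset E^{**}/E$. In §3 we prove that, if $L(C)$ is not a closed linear subspace, then $A_f$ is empty for some continuous maximal monotone function $f$ on $C$.

In §4 we use this to characterize admissibility for sets of positive elements in order continuous Banach lattices, for sets with full affine hull in separable spaces whose dual has the Schur property, and for order intervals in $L^\infty[0,1]$. An example shows that the necessary condition is not always sufficient. The correspondence is proved in §5.

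## 2. Preliminaries

Except in §5, $E$ is a real Banach space and $C$ is a nonempty closed convex subset of $E$. The closed unit ball is $B$. We identify an operator with its graph and write $D(A)$ for its domain. A pair $(x,x^*)$ is *monotonically related* to $A$ if $\langle x-y,x^*-y^*\rangle\ge0$ for all $(y,y^*)\in A$. A monotone operator is maximal when it contains every such pair.

We use the following conditions from [1] on $f\colon E\times E\to[-\infty,\infty]$.

- (F1) $f(x,x)=0$ for $x\in C$.
- (F2) $f(x,y)\le-f(y,x)$ for $x,y\in C$.
- (F3) $f(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.
- (F4) If $x\in C$, $x^*\in E^*$ and $f(y,x)\le\langle x-y,x^*\rangle$ for all $y\in C$, then $x^*\in A_fx$.
- (F5) $f(x,x+tv)=tf(x,x+v)$ for $x\in C$, $v\in E$, $t>0$, and $f(x,\cdot)\equiv-\infty$ for $x\notin C$.
- (F6) If $x^*\in A_fx$, then $f(x,y)\ge\langle y-x,x^*\rangle$ for all $y\in E$.

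Here $A_f$ is given by (1) and is empty outside $C$. Conditions (F2) and (F4) together say that $f$ is maximal monotone. Under (F1)–(F3), $f(x,\cdot)$ is proper for $x\in C$, $f$ is finite on $C\times C$, and $A_f$ is monotone [1, Remark 2.2 and Theorem 3.5]. A function given only on $C\times C$ is extended by $-\infty$ if $x\notin C$, and by $\infty$ if $x\in C$ and $y\notin C$.

**Remark 2.1.** If $f$ satisfies (F1)–(F3) and is continuous on $C\times C$, then (F4) holds; see [4]. Indeed, let $(x,x^*)$ satisfy the hypothesis of (F4), and put $x_t=x+t(y-x)$ for $y\in C$. From $0\le(1-t)f(x_t,x)+tf(x_t,y)$ we get $f(x_t,y)\ge(1-t)\langle y-x,x^*\rangle$, and we let $t\downarrow0$.

**Theorem 2.2 (Boţ and Grad [6, Corollary 12]).** *If the cone generated by $C-x$ is a closed linear subspace for some $x\in C$, then $C$ is admissible.*

We need Fan's lemma [7]. Suppose that a compact set $M_y$ is assigned to each point $y$ of a subset $Z$ of a Hausdorff topological vector space, and that the convex hull of every finite $F\subset Z$ lies in $\bigcup_{y\in F}M_y$. Then the sets $M_y$ have a common point. In particular, let $Z$ be compact and convex, and let $\psi\colon Z\times Z\to\mathbb R$ be continuous, zero on the diagonal and convex in its second variable. Then $\psi(x,\cdot)\ge0$ for some $x\in Z$.

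We also use Scheffé's lemma: a coordinatewise convergent sequence of nonnegative elements of $\ell^1(\Gamma)$ converges in norm if its sums converge to the sum of the limit.

For a bounded set $K\subset E$, let $\widetilde K$ be its weak\* closure in $E^{**}$. Let $q\colon E^{**}\to E^{**}/E$ be the quotient mapping. The dual of $E^{**}/E$ is $E^\perp=\{\xi\in E^{***}:\xi|_E=0\}$. Fix $x_0\in C$, put $K_k=C\cap(x_0+kB)$, and define
$$L(C)=\{\lambda q(x^{**}):\lambda\ge0,\ x^{**}\in\widetilde K_k\}.$$
Every bounded subset of $C$ is mapped into $K_k$ by a homothety with center $x_0$ and positive ratio. Hence the convex cone $L(C)$ depends neither on $x_0$ nor on $k$. It is unchanged by translating $C$, and it is $\{0\}$ if $E$ is reflexive.

**Lemma 2.3.** *Let $K\subset E$ be nonempty, bounded and convex.*

*(i) If $x^{**}\in\widetilde K$, $e\in E$ and $\|x^{**}-e\|<r$, then $x^{**}$ is in the weak\* closure of $K\cap(e+rB)$.*

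*(ii) If $\xi\in E^{***}$ and $\xi\ge-1$ on $\widetilde K$, then $\xi$ is in the weak\* closure of*
$$\{a\in E^*:\|a\|\le\|\xi\|+1,\ a\ge-1\text{ on }K\}.$$
*The same holds with $|\xi|\le1$ and $|a|\le1$ in place of $\xi\ge-1$ and $a\ge-1$.*

**Proof.** Let $Z_1,Z_2$ be convex subsets of a Banach space $X$ whose weak\* closures in $X^{**}$ contain a point $w$. Let $V$ be a convex weak\* open neighborhood of $w$. Then $0$ lies in the weak closure of the convex set $(Z_1\cap V)-Z_2$, and hence in its norm closure. So $V$ contains points of $Z_1$ arbitrarily near $Z_2$.

Apply this with $Z_2$ a ball, using Goldstine's theorem. For (i), take $Z_1=K$. For (ii), take for $Z_1$ the polar of $-K$, respectively of $K\cup(-K)$. Its weak\* closure contains $\xi$ by the bipolar theorem. □

## 3. Maximal monotone functions with empty operators

We call $h\colon E\times E\to\mathbb R$ *regular* if it is continuous, satisfies (F1)–(F3) on all of $E$, and $|h(x,y)|/\|y-x\|$ is bounded for distinct $x,y$ in any bounded set.

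Let $K$ be a nonempty bounded closed convex set and let $M>0$. A regular $h$ is *$M$-steep on $K$* if $|h|\le1$ on $K\times K$ and there is $\gamma>0$ such that each $x\in K$ admits $y\in K$ with
$$h(x,y)\le-\gamma-M\|y-x\|. \tag{2}$$
We construct steep functions in two situations. In the first, $q(\widetilde K)$ is far from symmetric.

**Lemma 3.1.** *Suppose that for every $N>0$ there are $\xi\in E^\perp$ and $x^{**}\in\widetilde K$ with $\xi\ge-1$ on $\widetilde K$ and $\xi(x^{**})>N$. Then there is an $M$-steep function on $K$ for every $M>0$.*

**Proof.** Take such $\xi$ and $x^{**}$ for $N=6+72M\operatorname{diam}K$, and put
$$\Gamma=\{a\in E^*:\|a\|\le\|\xi\|+1,\ a\ge-1\text{ on }K,\ \langle x^{**},a\rangle>N\}.$$
By Lemma 2.3, $\xi$ is in the weak\* closure of $\Gamma$. Since $\xi\in E^\perp$, we have $\inf_{a\in\Gamma}\langle x,a\rangle\le0$ for every $x\in E$. Define
$$g_a(x)=\max\{-\langle x,a\rangle,-5\},\qquad m(x)=\sup_{a\in\Gamma}g_a(x)\ge0.$$
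These functions are convex and have a common Lipschitz constant.

Choose a well-ordering $\preceq$ of $\Gamma$ and set
$$S_a(x)=\sup_{b\preceq a}\,(g_b(x)-m(x)+1)^+,\qquad t_a(x)=S_a(x)-\sup_{b\prec a}S_b(x)\ge0,$$
where the empty supremum is $0$. Transfinite induction gives $S_a(x)=\sum_{b\preceq a}t_b(x)$, so $\sum_at_a(x)=\sup_aS_a(x)=1$. Each $t_a$ is continuous. By Scheffé's lemma, $x\mapsto(t_a(x))_a$ is continuous into $\ell^1(\Gamma)$. Moreover,
$$g_a(x)\le m(x)-1+S_a(x),\quad\text{with equality if }t_a(x)>0. \tag{3}$$

Let
$$h(x,y)=\sum_{a\in\Gamma}t_a(x)\,(g_a(y)-g_a(x)).$$
By (3), $h(x,y)\le m(y)-m(x)+\sum_at_a(x)(S_a(y)-S_a(x))$. Put $d_a=t_a(x)-t_a(y)$, so that $\sum_ad_a=0$. Then
$$h(x,y)+h(y,x)\le-\sum_ad_a\sum_{b\preceq a}d_b=-\frac12\sum_ad_a^2\le0.$$
It follows that $h$ is regular. Since $-5\le g_a\le1$ on $K$, we have $|h|\le6$ on $K\times K$.

Let $x\in K$. Choose a finite $F\subset\Gamma$ with $\sum_{a\in F}t_a(x)\ge1/2$. Since $x^{**}\in\widetilde K$, there is $s\in K$ with $\langle s,a\rangle>N$ for all $a\in F$. Put $y=x+(6/N)(s-x)\in K$. For $a\in F$ we have $\langle y,a\rangle\ge5$, so $g_a(y)=-5$. By (3), $g_a(x)\ge-1$ whenever $t_a(x)>0$. Therefore
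$$h(x,y)\le-4\sum_{a\in F}t_a(x)+2\sum_{a\notin F}t_a(x)\le-1.$$
Since $M\|y-x\|\le1/12$, the function $h/6$ satisfies (2) with $\gamma=1/12$. □

In the second situation $q(\widetilde K)$ may be symmetric, but it is arbitrarily thin in some directions. The proof uses sequences of the kind introduced by James [12] and the skew kernel of Gossez [9]. We write a point as a sum of two parts. Gossez's kernel pushes one part along a noncompact sequence, while a stronger term acting on the other part ensures that an equilibrium decomposition exists.

**Lemma 3.2.** *Let $0<\theta<1$. Suppose that for every $r>0$ there are $\xi\in E^\perp$ and $x^{**}\in\widetilde K$ with*
$$|\xi|\le1\text{ on }\widetilde K,\qquad \xi(x^{**})>\theta,\qquad\|q(x^{**})\|<r.$$
*Then there is an $M$-steep function on $K$ for every $M>0$.*

**Proof.** Put
$$\kappa=\operatorname{diam}K,\qquad t=\frac1{16+M\kappa},\qquad\lambda=\frac{t^2\theta^2}2,\qquad r=\frac{\lambda}{8M},$$
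and take $\xi$ and $x^{**}$ for this $r$. By Lemma 2.3(i), there is a closed convex $D\subset K$ with $\operatorname{diam}D\le2r$ and $x^{**}\in\widetilde D$. The hypothesis and the conclusion are invariant under translations, so we may assume $0\in D$.

*Step 1: two sequences.* Put $s_0=0$. Using Lemma 2.3(ii), choose alternately $a_n\in E^*$ and $s_n\in D$, $n\ge1$, such that $\|a_n\|\le\|\xi\|+1$, $|a_n|\le1$ on $K$, $\langle x^{**},a_n\rangle>\theta$, and
$$|\langle s_j,a_n\rangle|\le1/n\quad(j<n),\qquad\langle s_j,a_n\rangle>\theta\quad(j\ge n). \tag{4}$$
Let $a\in E^*$ be a weak\* cluster point of $(a_n)$. It vanishes at every $s_j$. The functionals $b_n=a-a_n$ satisfy $|b_n|\le2$ on $K$ and $\|b_n\|\le\Lambda:=2\|\xi\|+2$. Define
$$U_n(z)=\sup_{m\ge n}\langle z,b_m\rangle,\qquad U_\infty(z)=\lim_nU_n(z),\qquad U(z)=(U_n(z))_{n\ge1}.$$
The functions $U_n$ and $U_\infty$ are convex and $\Lambda$-Lipschitz. They are nonnegative because $0$ is a weak\* cluster point of $(b_n)$, and they are at most $4$ on $K-tD$.

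*Step 2: an auxiliary monotone function.* For real sequences $u,v$ of bounded variation, with limits $u_\infty,v_\infty$, put
$$[u,v]=\sum_{n\ge1}(u_{n-1}-u_{n+1})v_n,\qquad\text{where }u_0:=u_1.$$
Telescoping gives
$$[u,v]+[v,u]=2u_1v_1-2u_\infty v_\infty. \tag{5}$$
Let
$$P(z,z')=[U(z),U(z')-U(z)]+U_\infty(z)\,(U_\infty(z')-U_\infty(z)).$$
This is a combination of the differences $U_n(z')-U_n(z)$, $1\le n\le\infty$, with nonnegative weights of sum at most $2U_1(z)$. Hence $P(z,\cdot)$ is convex and
$$|P(z,z')-P(z,z'')|\le2U_1(z)\sup_m|\langle z'-z'',b_m\rangle|. \tag{6}$$
By (5),
$$P(z,z')+P(z',z)=-(U_1(z)-U_1(z'))^2. \tag{7}$$
It follows from (6) and (7) that $P$ is Lipschitz on bounded subsets of $E\times E$.

Put $R=8\Lambda+M$ and
$$\rho(z)=\inf\{R\|z-(1-t+\nu)k\|+\nu/t:\nu\ge0,\ k\in K\}.$$
This function is nonnegative, convex and $R$-Lipschitz. It vanishes on $(1-t)K$ and is at most $1$ on $K$.

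Let $\Delta\subset\ell^1$ be the set of probability vectors indexed by $0,1,2,\dots$, with vertices $\delta_j$. For $d,e\in\Delta$, put $Sd=\sum_jd_js_j\in D$ and
$$G(d,e)=\sum_{i,j}\operatorname{sgn}(i-j)\,d_ie_j+\sum_jd_j(e_j-d_j).$$
Then $|G|\le2$ and $G(d,e)+G(e,d)=-\|d-e\|_2^2$. For $x,y\in E$, define
$$\Psi(x,d;y,e)=P(z,z')+\rho(z')-\rho(z)+\lambda G(d,e),\qquad z=x-tSd,\quad z'=y-tSe.$$
The function $\Psi$ is Lipschitz on bounded sets, convex in $(y,e)$, and zero when $(y,e)=(x,d)$. It also satisfies
$$\Psi(x,d;y,e)+\Psi(y,e;x,d)\le-\lambda\|d-e\|_2^2. \tag{8}$$

*Step 3: for each $x\in E$ there is $d\in\Delta$ such that*
$$\Psi(x,d;x,e)\ge0\quad\text{for all }e\in\Delta. \tag{9}$$
Let $\Delta_n=\operatorname{conv}\{\delta_0,\dots,\delta_n\}$. Fan's lemma gives $d^n\in\Delta_n$ with $\Psi(x,d^n;x,e)\ge0$ for all $e\in\Delta_n$. Put $z^n=x-tSd^n$. Passing to a subsequence, we may assume that $d^n\to d$ and $U(z^n)\to u$ coordinatewise, and that $\rho(z^n)$ converges. Let $\sigma=1-\sum_jd_j\ge0$. We show that $\sigma=0$.

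By (4), $U_\infty(z^n)=c:=U_\infty(x)$ for all $n$, and
$$U_k(z^n)\ge\langle z^n,b_k\rangle\ge\langle x,b_k\rangle+t\theta\sum_{j\ge k}d_j^n-\frac1k.$$
Let $n\to\infty$ and then take the upper limit in $k$. This gives
$$u_\infty-c\ge t\theta\sigma. \tag{10}$$

By dominated convergence and (5),
$$\begin{aligned}\lim_nP(z^m,z^n)&=[U(z^m),u]-[U(z^m),U(z^m)]\\&=2U_1(z^m)u_1-2cu_\infty-[u,U(z^m)]-U_1(z^m)^2+c^2.\end{aligned}$$
As $m\to\infty$, we have $[u,U(z^m)]\to[u,u]=u_1^2-u_\infty^2$, so the last expression tends to $(u_\infty-c)^2$. By (7) and (10),
$$\lim_m\lim_nP(z^n,z^m)=-(u_\infty-c)^2\le-2\lambda\sigma^2. \tag{11}$$

Next put $\varphi_j=1-\sum_{i\le j}d_i-\sum_{i<j}d_i$. Then $\varphi_j\to2\sigma-1$ and $\sum_jd_j\varphi_j=\sigma(1-\sigma)$. For fixed $m$,
$$\limsup_nG(d^n,d^m)\le\sum_jd_j^m\varphi_j+\sum_jd_j(d_j^m-d_j).$$
As $m\to\infty$, the right-hand side tends to $\sigma(1-\sigma)+\sigma(2\sigma-1)=\sigma^2$.

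We have $\Psi(x,d^n;x,d^m)\ge0$ for $m\le n$, and the terms involving $\rho$ cancel in the iterated limit. Together with (11), this gives $0\le-2\lambda\sigma^2+\lambda\sigma^2$. Thus $\sigma=0$, and $d^n\to d$ in $\ell^1$. Now (9) follows from the continuity of $\Psi$ and the density of $\bigcup_n\Delta_n$ in $\Delta$.

*Step 4: definition of $h$.* Suppose that $d$ and $d'$ satisfy (9) for points $x$ and $x'$ of a bounded set. By (8), there is a constant $\ell$, depending only on that set, such that
$$0\le\Psi(x,d;x,d')+\Psi(x',d';x',d)\le-\lambda\|d-d'\|_2^2+\ell\|x-x'\|.$$
So (9) has a unique solution $d(x)$. By Scheffé's lemma, $d(\cdot)$ is continuous into $\ell^1$. Define
$$h(x,y)=\inf_{e\in\Delta}\Psi(x,d(x);y,e).$$
This function is continuous and convex in $y$, and it is Lipschitz in $y$ uniformly on bounded sets. By (9), $h(x,x)=0$. Taking $e=d(y)$ and using (8), we see that $h$ is monotone. Hence $h$ is regular.

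*Step 5: estimates on $K$.* Let $x,y\in K$, $d=d(x)$ and $z=x-tSd$. We have $|P|\le32$ on $(K-tD)\times(K-tD)$, and $|\lambda G|\le1$. The choice $e=\delta_0$ gives $h(x,y)\le34-\rho(z)$. For $y=x$ this shows that $\rho(z)\le34$. Consequently, $|h|\le67$ on $K\times K$.

It remains to find a point as in (2). Choose $\nu\ge0$ and $k\in K$ such that $p=\|z-(1-t+\nu)k\|$ satisfies $Rp+\nu/t\le\rho(z)+\lambda/4$. Put $z'=(1-t)k$, so that $\rho(z')=0$. By (6),
$$P(z,z')+M\|z'-z\|\le8(\Lambda p+2\nu)+M(p+\kappa\nu)=Rp+\nu/t.$$
Choose $n$ so large that $G(d,\delta_n)\le-3/4$, and let $y=z'+ts_n\in K$. Then $\|y-x\|\le\|z'-z\|+2r$, and
$$h(x,y)+M\|y-x\|\le\Psi(x,d;y,\delta_n)+M\|y-x\|\le\frac\lambda4-\frac{3\lambda}4+2Mr=-\frac\lambda4.$$
Thus $h/67$ is $(M/67)$-steep on $K$. Since $M$ is arbitrary, the lemma follows. □

**Theorem 3.3.** *Let $C$ be a nonempty closed convex subset of a Banach space $E$. Suppose that $L(C)$ is not a closed linear subspace of $E^{**}/E$. Then there is a continuous $f\colon C\times C\to\mathbb R$ satisfying (F1)–(F4) such that $A_f=\emptyset$. In particular, $C$ is not admissible.*

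**Proof.** Let $K$ be any of the sets $K_k$, and let $Q=q(\widetilde K)$. This is a convex set containing $0$. We claim that for every $r>0$ there is $v\in Q$ with $\|v\|<r$ and $-2v\notin\overline Q$, where the bar denotes norm closure.

Suppose that this fails for some $r$. Then $-2v\in\overline Q$ whenever $v\in\overline Q$ and $\|v\|<r$. Let $w$ be a real multiple of an element of $\overline Q$, with $\|w\|<r$. Then $(-2)^{-n}w\in\overline Q$ for a suitable $n$, and hence $w\in\overline Q$. So the cone $Y$ generated by $\overline Q$ is a linear subspace whose open ball of radius $r$ lies in $\overline Q$. Since $\overline Q\subset Y$ is closed, $Y$ is closed.

For $w_0$ in that ball, choose successively $v_n\in Q$ so that $w_n=2(w_{n-1}-v_n)$ stays in the ball. Then $w_0/2=\sum_{n\ge1}2^{-n}v_n$. This sum belongs to $Q$ because $\widetilde K$ is bounded, closed and convex. Hence $L(C)=Y$, a contradiction. The claim is proved.

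Apply the claim with $r=1/n$ and separate $-2v$ from $\overline Q$. We obtain $x_n^{**}\in\widetilde K$ and $\xi_n\in E^\perp$ with
$$\|q(x_n^{**})\|<1/n,\qquad\xi_n\ge-1\text{ on }\widetilde K,\qquad\xi_n(x_n^{**})>1/2.$$
If the numbers $\sup_{\widetilde K}\xi_n$ are unbounded, Lemma 3.1 applies. If they are bounded by $N\ge1$, Lemma 3.2 applies to $\xi_n/N$ with $\theta=1/(2N)$. Thus an $M$-steep function on $K_k$ exists for all $M$ and $k$.

Put $c_1=1$, and suppose that $c_1,\dots,c_k>0$ and regular functions $h_1,\dots,h_{k-1}$ have been chosen. Take $\ell_k\ge0$ such that
$$\sum_{j<k}c_jh_j(x,y)\le\ell_k\|y-x\|\qquad(x,y\in K_k).$$
Let $h_k$ be $((\ell_k+k)/c_k)$-steep on $K_k$, with constant $\gamma_k\le1$ in (2), and put $c_{k+1}=c_k\gamma_k/2$. Then $\sum_{j>k}c_j\le c_k\gamma_k$.

The series $f=\sum_kc_kh_k$ converges uniformly on bounded subsets of $C\times C$. So $f$ is continuous and satisfies (F1)–(F3), and also (F4) by Remark 2.1.

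Let $x\in C$. For each $k$ with $x\in K_k$, choose $y\in K_k$ as in (2) for $h_k$. Then $y\ne x$ and
$$f(x,y)\le\ell_k\|y-x\|-c_k\gamma_k-(\ell_k+k)\|y-x\|+\sum_{j>k}c_j\le-k\|y-x\|.$$
An element of $A_fx$ would therefore have norm at least $k$ for all large $k$. Hence $A_fx=\emptyset$. □

## 4. Domains and maximal monotonicity

Besides Theorem 2.2 we need one more sufficient condition. Its proof follows the method of [4] and [1, Theorem 3.3].

**Lemma 4.1.** *If the bounded subsets of $C$ are relatively weakly compact, then $C$ is admissible.*

**Proof.** Let $f$ satisfy (F1)–(F4), and let $(x,x^*)$ be monotonically related to $A_f$. Put $g(y)=\frac12\|y-x\|^2-\langle y,x^*\rangle$. For $y\in C$, the set
$$M_y=\{z\in C:f(y,z)+g(z)\le g(y)\}$$
is closed and convex. It is bounded because $f(y,\cdot)$ has a continuous affine minorant, so it is weakly compact. If $y=\sum_i\lambda_iy_i$ is a convex combination of points of $C$, then
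$$\sum_i\lambda_i\bigl(f(y_i,y)+g(y)-g(y_i)\bigr)\le\sum_{i,j}\lambda_i\lambda_jf(y_i,y_j)\le0.$$
By Fan's lemma, the sets $M_y$ have a common point $z$.

For such a combination $y$ and for $0<t<1$, put $z_t=z+t(y-z)$. Then
$$0\le(1-t)f(z_t,z)+t\sum_i\lambda_if(z_t,y_i)\le t(1-t)(g(y)-g(z))-t\sum_i\lambda_if(y_i,z_t).$$
Dividing by $t$ and letting $t\downarrow0$, we get $\sum_i\lambda_if(y_i,z)\le g(y)-g(z)$.

We can therefore separate the convex hull of $\{(y,f(y,z)):y\in C\}$, which contains $(z,0)$, from the open convex set $\{(y,s):s>g(y)-g(z)\}$. This gives $v^*\in\partial g(z)$ with $f(y,z)\le\langle y-z,v^*\rangle$ for all $y\in C$. By (F4), $-v^*\in A_fz$. Since $v^*+x^*$ is a subgradient of $\frac12\|\cdot\|^2$ at $z-x$,
$$0\le\langle z-x,-v^*-x^*\rangle=-\|z-x\|^2.$$
Thus $z=x$ and $x^*=-v^*\in A_fx$. □

**Theorem 4.2.** *Let $C$ be a nonempty closed convex subset of a Banach space $E$.*

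*(i) Suppose that $E$ is a Banach lattice with order continuous norm and that $C$ lies in its positive cone. Then $C$ is admissible if and only if its bounded subsets are relatively weakly compact.*

*(ii) Suppose that $E$ is separable, that $E^*$ has the Schur property, and that the affine hull of $C$ is $E$. Then $C$ is admissible if and only if it has an interior point.*

*(iii) Suppose that $E=L^\infty[0,1]$ and $C=\{x:u\le x\le v\}$, where $u,v\in E$. Then $C$ is admissible if and only if $v-u$ is essentially bounded away from $0$ on $\{v>u\}$.*

*In each case, admissibility is equivalent to $L(C)$ being a closed linear subspace. When it fails, $A_f=\emptyset$ for some continuous $f$ satisfying (F1)–(F4).*

**Proof.** The stated conditions are sufficient, by Lemma 4.1 in (i) and by Theorem 2.2 in (ii) and (iii). In view of Theorem 3.3, it remains to derive each of them from the assumption that $L(C)$ is a closed linear subspace.

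(i) Order continuity of the norm is equivalent to $E$ being an order ideal of $E^{**}$ [14, Theorem 2.4.2]. Let $x^{**}\in\widetilde K_k$. Since $-q(x^{**})\in L(C)$, there is $y^{**}\ge0$ with $x^{**}+y^{**}\in E$. From $0\le x^{**}\le x^{**}+y^{**}$ we get $x^{**}\in E$. So each $K_k$ is weakly compact.

(ii) The set $K=K_1$ also has affine hull $E$. By the theorems of Baire and Goldstine, $\widetilde K-\widetilde K$ contains a ball of $E^{**}$. Take a dense sequence $(x_n)$ in $K$, and translate so that $\sum_{n\ge1}2^{-n}x_n=0$. A functional in $E^*$ that is nonpositive on $K$ then vanishes at every $x_n$, and so is zero.

Suppose that $0$ is not interior to $K$. By separation, there are unit vectors $a_n\in E^*$ with $\sup_Ka_n\le1/n$. Every weak\* cluster point $\xi\in E^{***}$ of $(a_n)$ is nonpositive on $\widetilde K$. Hence $\xi\in E^\perp$, and $\xi$ is nonpositive on the subspace $L(C)$. It follows that $\xi$ vanishes on $\widetilde K$, so $\xi=0$. Thus $a_n\to0$ weakly, which contradicts the Schur property.

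(iii) After a translation, $C=\{x:|x|\le w\}$ with $w=(v-u)/2$. By Baire's theorem, the closure of $q(\widetilde C)$ contains the ball of some radius $\delta>0$ about $0$ in $L(C)$.

Suppose that $\{r<w\le2r\}$ has positive measure, and choose disjoint subsets $\Omega_n$ of positive measure in it. Let $a_n$ be the mean value over $\Omega_n$, and let $s_n=r1_{\Omega_1\cup\dots\cup\Omega_n}\in C$. Take weak\* cluster points $x^{**}$ of $(s_n)$ and $\zeta\in E^{***}$ of $(a_n)$. Put $a=\zeta|_E\in E^*$ and $\xi=\zeta-a\in E^\perp$.

Since $a$ vanishes at every $s_n$, we have $\xi(x^{**})=r\ge\|q(x^{**})\|$. So the restriction of $\xi$ to $L(C)$ has norm at least $1$. On the other hand, $|\xi|\le4r$ on $\widetilde C$. Therefore $r\ge\delta/4$, which gives the required lower bound for $w$. □

For example, the set of probability densities in $L^1[0,1]$ and the positive cone of $c_0$ are not admissible. Neither is the symmetric set $\{x\in L^\infty[0,1]:|x(s)|\le s\text{ a.e.}\}$, so closedness of the subspace cannot be omitted from Theorem 2.2.

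The next example shows that $L(C)$ alone does not decide admissibility in general. It was suggested by the discrepancy between measures of weak noncompactness found by Astala and Tylli [2].

**Example 4.3.** *There are a separable Banach space $E$ and a closed convex set $C\subset E$ with $L(C)=E^{**}/E$ that is not admissible.*

**Proof.** Fix $n\ge1$. Let $I$ be the set of sequences of positive integers of length less than $n$, including the empty sequence. Let $E_n$ be the $\ell^2$-sum of copies of $c_0$ indexed by $I$. For $p=(p_{v,i})\ge0$, put
$$|p_v|=\sum_ip_{v,i},\qquad c_\emptyset=1,\qquad c_{vi}=(c_vp_{v,i})^{1/2},$$
and let $W=\{p\ge0:|p_v|\le c_v\text{ for all }v\in I\}$. Each $c_v$ is a continuous, concave, nondecreasing function of finitely many coordinates. On $W$ we have
$$\sum_ic_{vi}^2=c_v|p_v|\le c_v^2. \tag{12}$$
Hence $W$ is a convex, coordinatewise closed subset of $E_n^*$. On it $\|p\|\le\sqrt n$, with equality if $|p_v|=c_v$ for all $v$.

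Choose $\varepsilon_v>0$ with sum $1$. Put $(Va)_i=\sum_{j\le i}a_j$ for $a\in\ell^1$, and $(Hp)_{v,i}=\varepsilon_v((Vp_v)_i-2)$. Note that
$$2\langle Va,a\rangle=\Bigl(\sum_ia_i\Bigr)^2+\|a\|_2^2. \tag{13}$$
We claim that each $x\in E_n$ admits $p\in W$ with
$$\langle Hp-x,p'-p\rangle\ge0\quad\text{for all }p'\in W. \tag{14}$$
Let $W_m$ consist of the $p\in W$ supported on the pairs $(v,i)$ all of whose entries are at most $m$. By truncation, $\bigcup_mW_m$ is norm dense in $W$. Fan's lemma gives a solution $p^m$ of (14) on $W_m$. Along a subsequence, $p^m\to p\in W$ weak\* and $|p_v^m|\to|p_v|+\sigma_v$ for each $v$. Then
$$\lim_l\lim_m\langle Vp_v^m,p_v^l\rangle=\langle Vp_v,p_v\rangle+\sigma_v|p_v|.$$
By (13), $\liminf_m\langle Vp_v^m,p_v^m\rangle$ exceeds this number by at least $\sigma_v^2/2$. Taking the iterated limit in $\langle Hp^m-x,p^l-p^m\rangle\ge0$, $l\le m$, we obtain $\sum_v\varepsilon_v\sigma_v^2\le0$. Thus $p_v^m\to p_v$ in $\ell^1$ for every $v$, and (14) follows.

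By (13), solutions $p,p'$ for $x,x'$ satisfy
$$\langle x-x',p-p'\rangle\ge\frac12\sum_v\varepsilon_v\|p_v-p_v'\|_2^2.$$
So $Tx=p$ defines a monotone, norm-to-weak\* continuous mapping. If $|p_v|<c_v$, we can increase any coordinate $p_{v,i}$ within $W$. Then (14) gives $x_{v,i}\le(Hp)_{v,i}\le-\varepsilon_v$ for all $i$, which is impossible in $c_0$. Hence $\|Tx\|=\sqrt n$. Taking $p'=0$ in (14), we also get $\langle x,Tx\rangle\ge-2$.

Let $C_n=\{x:\langle x,p\rangle\le1\text{ for all }p\in W\}$. For $x,y\in C_n$ we have $\langle y-x,Tx\rangle\le3$. So
$$f_n(x,y)=\max\{\langle y-x,Tx\rangle,-3\}$$
is continuous, is bounded by $3$ in absolute value, and satisfies (F1)–(F3) on $C_n$. Since $C_n$ is stable under subtraction of positive elements, every $x^*\in A_{f_n}x$ satisfies $x^*\ge Tx\ge0$. Thus $\|x^*\|\ge\sqrt n$.

Now let $E$ be the $\ell^2$-sum of the spaces $E_{5^k}$, $k\ge1$, and put
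$$C=\{x\in E:x_k\in C_{5^k}\text{ for all }k\},\qquad f(x,y)=\sum_k2^{-k}f_{5^k}(x_k,y_k).$$
By Remark 2.1, $f$ satisfies (F1)–(F4). Varying one component of $y$ at a time, we see that an element of $A_fx$ would have norm at least $2^{-k}5^{k/2}$ for every $k$. So $A_f=\emptyset$.

It remains to compute $L(C)$. Let $x^{**}\in E_n^{**}$ have norm at most $1/2$. Let $I_m$ be the set of $v\in I$ with all entries at most $m$. Obtain $y^{**}$ from $x^{**}$ by setting to zero the coordinates $(v,i)$ with $v\in I_m$ and $i\le m$. For $p\in W$ and $v\in I_m$, (12) gives
$$\Bigl(\sum_{i>m}p_{v,i}\Bigr)^2\le c_v^2-\sum_{i\le m}c_{vi}^2.$$
The right-hand sides telescope to a sum of at most $1$. Hence, for large $m$ and all $p\in W$,
$$\langle|y^{**}|,p\rangle\le\frac12+\sqrt n\Bigl(\sum_{v\notin I_m}\|x_v^{**}\|^2\Bigr)^{1/2}\le1.$$
Given $x^{**}\in E^{**}$ of norm at most $1/2$, do this in each summand. The resulting $y^{**}$ differs from $x^{**}$ by an element of $E$. Its finite truncations are bounded, belong to $C$, and converge weak\* to $y^{**}$. So $q(x^{**})\in L(C)$. □

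## 5. The correspondence between operators and functions

By the preceding sections, the correspondence in a general Banach space cannot be deduced from admissibility as it is in [1]. We use homogeneity instead.

In this section $E$ is a real normed space and $C$ is any nonempty subset. Let $\mathcal M$ be the family of maximal monotone operators with domain $C$, and let $\mathcal F$ be the family of functions satisfying (F1)–(F6). For an operator $A$ with domain $C$, put
$$f_A(x,y)=\sup\{\langle y-x,x^*\rangle:x^*\in Ax\},\qquad\sup\emptyset=-\infty.$$
Let $N_C$ consist of the pairs $(y,v^*)\in C\times E^*$ such that $v^*$ attains its supremum over $C$ at $y$. We say that $C$ is *the intersection of its supporting half-spaces* if
$$C=\{x\in E:\langle x-y,v^*\rangle\le0\text{ for all }(y,v^*)\in N_C\}. \tag{15}$$
Such a set is closed and convex.

The identity $A_{f_A}=A$ in the next lemma is known; see [1, Theorem 4.1] and [10].

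**Lemma 5.1.** *If $A\in\mathcal M$, then $f_A\in\mathcal F$ and $A_{f_A}=A$. If $f\in\mathcal F$, then $D(A_f)=C$ and $f_{A_f}=f$.*

**Proof.** Let $A\in\mathcal M$. Conditions (F1), (F3) and (F5) follow from the definition of $f_A$, and (F2) follows from the monotonicity of $A$. The monotone operator $A_{f_A}$ contains $A$, so it equals $A$. This gives (F6). The hypothesis of (F4) says that $(x,x^*)$ is monotonically related to $A$, so (F4) holds too.

Let $f\in\mathcal F$ and $x\in C$. The function $f(x,x+\cdot)$ is proper, lower semicontinuous and sublinear. It is therefore the supremum of the nonempty set of its continuous linear minorants. By (F6), that set is $A_fx$. For $x\notin C$, both $f(x,\cdot)$ and $f_{A_f}(x,\cdot)$ are identically $-\infty$. □

The following argument adapts Rockafellar's proof for the sum of $N_C$ and a hemicontinuous monotone mapping [15, Theorem 3]. For $C=E$, compare [6, Theorem 14].

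**Lemma 5.2.** *Suppose that (15) holds. If $f$ satisfies (F1)–(F4) and $D(A_f)=C$, then $A_f$ is maximal monotone.*

**Proof.** Let $(x,x^*)$ be monotonically related to $A_f$. For $(y,v^*)\in N_C$, choose $y^*\in A_fy$. Then $y^*+\lambda v^*\in A_fy$ for all $\lambda\ge0$, so $\langle x-y,x^*-y^*-\lambda v^*\rangle\ge0$. Letting $\lambda\to\infty$, we get $\langle x-y,v^*\rangle\le0$. By (15), $x\in C$.

For $y\in C$ and $0<t<1$, put $x_t=x+t(y-x)\in C$ and choose $x_t^*\in A_fx_t$. Then $\langle y-x,x_t^*-x^*\rangle\ge0$, and hence
$$f(y,x_t)\le-f(x_t,y)\le(1-t)\langle x-y,x_t^*\rangle\le(1-t)\langle x-y,x^*\rangle.$$
Letting $t\downarrow0$ and using (F3), we obtain $f(y,x)\le\langle x-y,x^*\rangle$. By (F4), $x^*\in A_fx$. □

We can now state the correspondence in its final form.

**Theorem 5.3.** *Let $C$ be a nonempty subset of a real normed space $E$. Then $\Phi(A)=f_A$ defines an injection $\Phi\colon\mathcal M\to\mathcal F$, and the following hold.*

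*(i) $\Phi$ is a bijection if and only if $C$ is the intersection of its supporting half-spaces. In that case $\Phi^{-1}(f)=A_f$.*

*(ii) If $E$ is a Banach space, then $\Phi$ is a bijection if and only if $C$ is closed and convex.*

*(iii) $\Phi$ is a bijection for every nonempty closed convex $C\subset E$ if and only if $E$ is complete.*

**Proof.** By Lemma 5.1, $\Phi$ is well defined and injective.

(i) Suppose that (15) holds, and let $f\in\mathcal F$. By Lemmas 5.1 and 5.2, $A_f\in\mathcal M$ and $\Phi(A_f)=f$.

Conversely, suppose that some $x\notin C$ belongs to the right-hand side of (15). The function $f=f_{N_C}$ vanishes on $C\times C$. Hence $A_f=N_C$, and $f$ satisfies (F1)–(F6). The pair $(x,0)$ is monotonically related to $N_C$, so $A_f$ is not maximal. By Lemma 5.1, $f$ is not in the range of $\Phi$.

(ii) By the Bishop–Phelps theorem [3], every nonempty closed convex subset of a Banach space is the intersection of its supporting half-spaces. Now apply (i).

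(iii) Completeness is sufficient by (ii). If $E$ is incomplete, the closed linear span $Y$ of a nonconvergent Cauchy sequence is separable and incomplete. Fonf [8] proved that every such space contains a nonempty bounded closed convex set $C$ on which no nonzero element of $Y^*$ attains its supremum. For this $C$, every $v^*$ with $(y,v^*)\in N_C$ vanishes on $Y$. The right-hand side of (15) then contains $Y$, so (15) fails. □

Since $A_{\Phi(A)}=A$, the zeros of $A\in\mathcal M$ are exactly the solutions of the equilibrium problem for $\Phi(A)$. The function in Theorem 3.3, extended as in §2, satisfies (F1)–(F4) and (F6). Thus, whenever $L(C)$ is not a closed linear subspace, the homogeneity condition (F5) cannot be omitted from the assertion that $A_f$ is maximal monotone.

## References

[1] K. Aoyama, Y. Kimura, W. Takahashi: Maximal monotone operators and maximal monotone functions for equilibrium problems, J. Convex Anal. 15 (2008) 395–409.

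[2] K. Astala, H.-O. Tylli: Seminorms related to weak compactness and to Tauberian operators, Math. Proc. Cambridge Philos. Soc. 107 (1990) 367–375.

[3] E. Bishop, R. R. Phelps: The support functionals of a convex set, in: Proc. Sympos. Pure Math. 7, Amer. Math. Soc., Providence (1963) 27–35.

[4] E. Blum, W. Oettli: From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994) 123–145.

[5] R. I. Boţ: Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator, arXiv:2609.13906 (2026).

[6] R. I. Boţ, S.-M. Grad: Approaching the maximal monotonicity of bifunctions via representative functions, J. Convex Anal. 19 (2012) 713–724. Results are numbered as in arXiv:1105.5550.

[7] K. Fan: A generalization of Tychonoff's fixed point theorem, Math. Ann. 142 (1961) 305–310.

[8] V. P. Fonf: On supportless convex sets in incomplete normed spaces, Proc. Amer. Math. Soc. 120 (1994) 1173–1176.

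[9] J.-P. Gossez: On the range of a coercive maximal monotone operator in a nonreflexive Banach space, Proc. Amer. Math. Soc. 35 (1972) 88–92.

[10] N. Hadjisavvas, H. Khatibzadeh: Maximal monotonicity of bifunctions, Optimization 59 (2010) 147–160.

[11] A. N. Iusem, B. F. Svaiter: On diagonal subdifferential operators in nonreflexive Banach spaces, Set-Valued Var. Anal. 20 (2012) 1–14.

[12] R. C. James: Weak compactness and reflexivity, Israel J. Math. 2 (1964) 101–119.

[13] M. Marques Alves, B. F. Svaiter: Maximal monotonicity, conjugation and the duality product in non-reflexive Banach spaces, J. Convex Anal. 17 (2010) 553–563.

[14] P. Meyer-Nieberg: Banach Lattices, Springer, Berlin (1991).

[15] R. T. Rockafellar: On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149 (1970) 75–88.

[16] W. Yang: Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification, arXiv:2609.10487 (2026).
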